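\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.75em}{0.75em}\smallskip}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
\Large\bf Strong convergence in $\ell_2$ of the projected gradient method

for $\alpha\ell_1-\beta\ell_2$ sparsity regularization
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.} Ding and Han proved that their projected gradient (PG) method for
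$\alpha\ell_1-\beta\ell_2$ regularization has, in $\mathbb{R}^n$, a subsequence converging to a
stationary point. They left the case of the sequence space $\ell_2$ open. We prove that for every
compact operator on $\ell_2$ the whole sequence converges in norm to a nonzero stationary point.
No injectivity, compactness of the iterates or Kurdyka--{\L}ojasiewicz property is assumed.
The convergence is linear for all but countably many $\beta>0$. For the remaining $\beta$ we obtain the
sharp rate $O(k^{-1/2})$, except at one degenerate type of limit. For a non-compact operator there may be
no convergent subsequence. Convergence does hold for every bounded operator if the
effective parameter $\alpha$ of the iteration has lower limit greater than $\beta/\sqrt2$.
\end{quote}

\section{Introduction}

Consider the recovery of a sparse sequence $x\in\ell_2$ from an ill-posed equation $Ax=y$, where $A$ is a
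bounded linear operator from $\ell_2$ to a real Hilbert space $Y$ and only noisy data $y^\delta$ are
available. The $\alpha\ell_1-\beta\ell_2$ regularization (\cite{DH19,YLHX15}) minimizes
\begin{equation}\label{pen}
\frac12\|Ax-y^\delta\|_Y^2+\alpha\|x\|_{\ell_1}-\beta\|x\|_{\ell_2},\qquad \alpha\ge\beta\ge0 .
\end{equation}
To obtain a faster algorithm than soft thresholding, Ding and Han \cite{DH20} replaced the $\ell_1$ penalty
by a constraint,
\begin{equation}\label{prob}
\min\ \D(x)=\frac12\|Ax-y^\delta\|_Y^2-\beta\|x\|_{\ell_2}\quad\text{over}\quad
B_R=\{x:\|x\|_{\ell_1}\le R\}.
\end{equation}
Minimizing a surrogate of $\D$ led them to the projected gradient (PG) method
\begin{equation}\label{pg}
x^{k+1}=\mathbb{P}_R\Big(x^k+\frac{\beta x^{k+1}}{\lambda\|x^{k+1}\|_{\ell_2}}
-\frac1\lambda A^*(Ax^k-y^\delta)\Big),
\end{equation}
where $\mathbb{P}_R$ is the metric projection onto $B_R$.

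Their convergence theorem \cite[Theorem 4.10]{DH20} states that, in $\mathbb{R}^n$, some subsequence of
$\{x^k\}$ converges to a nonzero stationary point of \eqref{prob}. Its assumptions amount to $\|A\|<1$,
$\lambda\ge2$, and $\lambda\ge\beta/\|x^k\|_{\ell_2}$ for all $k$. The extension to $\ell_2$ is left open in
\cite[Remark 4.11]{DH20}. The obstacle is that $B_R$ is only weakly compact, while
$x\mapsto x/\|x\|_{\ell_2}$ is not weakly continuous.

\subsection{Some convergence results for PG methods}

For $\beta=0$ the problem is convex. Daubechies, Fornasier and Loris \cite{DFL08} proved norm convergence in
$\ell_2$ in this case, and Bredies and Lorenz \cite{BL08} obtained linear rates under additional
assumptions. For $\beta>0$, Zhao and Ding \cite{ZD23} extended the method to nonlinear operators, again with
subsequential convergence in $\mathbb{R}^n$. A PG method for the different penalty
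$\ell_1^2-\eta\ell_2^2$ is studied in \cite{LD25}, and thresholding methods for $\ell_1-\ell_2$ under a
restricted isometry condition in \cite{HWY26}.

In $\mathbb{R}^n$, convergence of the whole sequence can be derived from the Kurdyka--{\L}ojasiewicz (KL)
theory of Attouch, Bolte and Svaiter \cite{ABS13}. Explicit rates require the KL exponent (\cite{AB09}).
For the related problem of minimizing a quadratic over a finite-dimensional sphere the exponent $3/4$ is due to
Gao, Liu, Chen and Yuan \cite{GLCY16}, and Chen, Pan and Qi \cite{CPQ26} recently extended it to piecewise
linear-quadratic functions. In Hilbert space, the KL theory takes both the KL inequality and a
compactness property of the iterates as hypotheses (\cite{FGP15}). To our knowledge, neither has been
established for \eqref{pg} in $\ell_2$, where $B_R$ is neither compact nor a polyhedron.

\subsection{Contribution and organization}

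We answer the question of \cite[Remark 4.11]{DH20}. The only restriction on the parameters is
$\lambda>\|A\|^2$. If $A$ is compact, the whole sequence converges in $\ell_2$ to a nonzero stationary point
(Theorem \ref{thm:main}). If $\beta$ lies outside a countable set, the convergence is linear from every
starting point. For arbitrary $\beta>0$ the error is $O(k^{-1/2})$, unless the limit is a sparse zero of
$\nabla\D$ with $\ell_1$-norm exactly $R$ (Theorem \ref{thm:rate}). For a merely bounded $A$, even the
subsequence statement is false. It becomes true, together with the rates, under a condition on the
thresholds that covers the whole range $\alpha\ge\beta$ of \eqref{pen} (Theorem \ref{thm:bounded}).

The main difficulty is that the threshold hidden in $\mathbb{P}_R$ might oscillate between values near zero and
positive values. Each oscillation could move mass to new coordinates and destroy compactness.
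Lemma \ref{lem:osc} rules this out without a KL inequality, by comparing iterates that have the same signs but
very different distances from a cluster point.

Section \ref{sec:pre} collects basic properties of the iteration. Section \ref{sec:est} proves a gradient
inequality and a length estimate. The convergence theorems are in Section \ref{sec:conv}. Section
\ref{sec:ex} shows that compactness cannot be dropped and that the rate $O(k^{-1/2})$ is attained.

\section{Preliminaries}\label{sec:pre}

Throughout, $\beta>0$, $R>0$ and $\lambda>\|A\|^2$. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$
for the norms of $\ell_2$, $\ell_1$, $\ell_\infty$, and $e_i$ for the unit vectors. Everything in Sections
\ref{sec:pre}--\ref{sec:conv} also applies to $\mathbb{R}^n$. Put
\[ Q=A^*A,\qquad b=A^*y^\delta,\qquad M=\lambda I-Q,\qquad \|x\|_M^2=\ip{Mx}{x}. \]
The norm $\|\cdot\|_M$ is equivalent to $\|\cdot\|$. The gradient $\nabla\D(x)=Qx-b-\beta x/\|x\|$ is Lipschitz
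outside every neighborhood of $0$. Cluster points are taken in the norm of $\ell_2$, and linear convergence
means an error $O(\gamma^k)$ with $\gamma<1$. The letters $c,C$ denote positive constants, independent of the
running indices.

\begin{definition}
An element $x$ is sparse if $\supp x$ is finite. A point $0\ne x\in B_R$ is stationary if
$\ip{\nabla\D(x)}{w-x}\ge0$ for all $w\in B_R$, and critical if $\nabla\D(x)=0$. It is exceptional if it is
critical, sparse, and $\|x\|_1=R$.
\end{definition}

\begin{definition}
A sequence $\{x^k\}\subset B_R$ is a PG sequence if each $x^{k+1}$ minimizes over $B_R$ the surrogate
$\Phi_\lambda(\cdot,x^k)$ of \cite{DH20}, where $\Phi_\lambda(w,x)=\D(w)+\frac12\|w-x\|_M^2$.
\end{definition}

The first lemma shows that PG sequences exist in $\ell_2$, and that they include the sequences of
\cite[Theorem 4.10]{DH20}.

\begin{lemma}\label{lem:step}
The function $\Phi_\lambda(\cdot,x^k)$ attains its minimum on $B_R$. Every minimizer $x^{k+1}$ satisfies
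$\|x^{k+1}\|\ge\rho_0:=\min\{R,\beta/\lambda\}$ and \eqref{pg}. Conversely, every solution of \eqref{pg} with
$\|x^{k+1}\|\ge\beta/\lambda$ is a minimizer.
\end{lemma}
\begin{proof}
Up to a constant, $\Phi_\lambda(w,x^k)=\frac\lambda2\|w\|^2-\beta\|w\|-\ip uw$ with $u=Mx^k+b$. Choose distinct
indices $i_1,i_2,\dots$ such that $(|u_{i_j}|)_j$ is the decreasing rearrangement of $|u|$. Placing the
decreasing rearrangement of $|w|$ on these indices, with the signs of $u$ (positive where $u_i=0$), preserves
the norms of $w$ and does not decrease $\ip uw$. The resulting vectors satisfy $|w_{i_j}|\le R/j$, so they lie
in a compact subset of $B_R$. Hence a minimizer exists.

One of $\pm Re_{i_1}$ maximizes $\ip u\cdot$ on $B_R$. If $\|w\|<\rho_0$, the segment from $w$ to this vertex
contains a point of norm $\rho_0$. That point has a smaller value than $w$, since
$\frac\lambda2\rho^2-\beta\rho$ decreases strictly on $[0,\rho_0]$. Thus minimizers have norm at least
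$\rho_0$, and \eqref{pg} is their first order condition.

For the converse, put $\rho=\|x^{k+1}\|$ and use $\|w\|\le(\|w\|^2+\rho^2)/(2\rho)$. This gives a convex
quadratic minorant of $\Phi_\lambda(\cdot,x^k)$ with the same value and gradient at $x^{k+1}$. By \eqref{pg},
$x^{k+1}$ minimizes the minorant on $B_R$.
\end{proof}

From now on $\{x^k\}$ is a PG sequence. The values $\D(x^k)$ are non-increasing and bounded below. Put
$f_k=\D(x^k)-\lim_l\D(x^l)$ and, for $k\ge1$,
\[ d_k=\|x^k-x^{k-1}\|,\quad g^k=M(x^{k-1}-x^k),\quad n^k=g^k-\nabla\D(x^k),\quad \alpha_k=\|n^k\|_\infty . \]
Comparing $x^k$ with $x^{k-1}$ in the surrogate gives
\begin{equation}\label{descent}
c\,d_k^2\le f_{k-1}-f_k,\qquad \|g^k\|\le\lambda d_k\to0 .
\end{equation}
Hence $\{n^k\}$ is bounded and $\alpha_{k+1}-\alpha_k\to0$. Equation \eqref{pg} reads
$x^k=\mathbb{P}_R(x^k+n^k/\lambda)$, that is,
\begin{equation}\label{normal}
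\ip{n^k}{w-x^k}\le0\qquad\forall\,w\in B_R .
\end{equation}
Equivalently, $\ip{n^k}{x^k}=R\alpha_k$. So if $\alpha_k>0$, then
\begin{equation}\label{sign}
\|x^k\|_1=R,\qquad n_i^k=\alpha_k\sign x_i^k\ \ (i\in\supp x^k),\qquad |\supp x^k|\le\|n^k\|^2/\alpha_k^2 .
\end{equation}
The projection in step $k$ is therefore soft thresholding at level $\alpha_k/\lambda$, and $\alpha_k$ is the
effective value of $\alpha$ in \eqref{pen}. If a coordinate $i$ enters the support in step $k$, then
$|x_i^k|\le d_k$ and $|n_i^k|=\alpha_k$. Thus
\begin{equation}\label{entry}
x_i^{k-1}=0\ne x_i^k\quad\Longrightarrow\quad \alpha_k\le|(Qx^k-b)_i|+Cd_k .
\end{equation}
For a finite index set $J$, the polytope $B_R\cap\mathbb{R}^J$ is partitioned into its relatively open faces,
the interior included. By \eqref{normal}, $n^k$ is orthogonal to the direction space of any such face containing
$x^k$.

Next we expand $\D$ about a point $x^*\ne0$. We keep the notation
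\[ r=\|x^*\|,\qquad t=\beta/r,\qquad H=Q-tI,\qquad G=\nabla^2\D(x^*)=H+tr^{-2}\ip{x^*}{\cdot}\,x^*, \]
and, for $x=x^*+h\ne0$,
\[ \rho=\|x\|,\qquad \sigma=\frac{t(\rho-r)}{\rho},\qquad W=r\rho-\ip{x}{x^*},\qquad f=\D(x)-\D(x^*). \]
Direct computation gives $0\le2W=\|h\|^2-(\rho-r)^2$, and
\begin{gather}
\nabla\D(x)=\nabla\D(x^*)+Hh+\sigma x,\label{grad}\\
Ax^*=0\quad\Longrightarrow\quad \ip{\nabla\D(x^*)}{x^*}=-\beta r\ne0 .\label{Axstar}
\end{gather}

\begin{lemma}\label{lem:id}
Let $\ip{\nabla\D(x^*)}{h}=0$. Then
\begin{gather}
f=\tfrac12\|Ah\|_Y^2-tW=\tfrac12\ip{Hh}{h}+\tfrac{\rho^2}{2t}\sigma^2,\label{id1}\\
\ip{\nabla\D(x)}{h}=2f+\sigma W,\label{id2}\\
f\le\tfrac12\ip{Gh}{h}+\tfrac\rho r\,\sigma W .\label{id3}
\end{gather}
If, in addition, $f\ge0$ and $\|h\|$ is small enough, then
\begin{equation}\label{id4}
\|h\|^2\le C(W+f).
\end{equation}
\end{lemma}
\begin{proof}
By hypothesis $\ip{Qx^*-b}{h}=t\ip{x^*}{h}$. So $f=\frac12\|Ah\|_Y^2+t\ip{x^*}{h}-tr(\rho-r)$, which gives
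\eqref{id1}. Identity \eqref{id2} follows from \eqref{grad}, \eqref{id1} and $\ip xh=\rho(\rho-r)+W$.
Let $h_\perp$ be the component of $h$ orthogonal to $x^*$, and let $\xi=\ip x{x^*}/r$. Then
$\|h_\perp\|^2=(\rho-\xi)(\rho+\xi)\le2\rho W/r$. Since $\ip{Gh}{h}=\|Ah\|_Y^2-t\|h_\perp\|^2$, we obtain
\eqref{id3} from \eqref{id1}.

If \eqref{id4} fails, then $W+f=o(\|h\|^2)$ along a sequence $h\to0$. Hence $\|h_\perp\|$ and $\|Ah\|_Y$ are
$o(\|h\|)$. A subsequence of $h/\|h\|$ tends to $\pm x^*/r$, so $Ax^*=0$ and $\ip{\nabla\D(x^*)}{x^*}=0$.
This contradicts \eqref{Axstar}.
\end{proof}

\begin{lemma}\label{lem:fred}
Let $T$ be a self-adjoint operator on a closed subspace $L\subset\ell_2$, with $T+tI$ compact and $t>0$.
Then $\ker T$ is finite dimensional, $T$ has closed range, and its pseudoinverse has the form
$T^\dagger=-t^{-1}I+K$ with $K$ compact. For $h\in L$,
\begin{equation}\label{fred}
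\dist(h,\ker T)\le C\|Th\|,\qquad \ip{Th}{h}\le-c\|Th\|^2+C\|Th\|_\infty^2 .
\end{equation}
\end{lemma}
\begin{proof}
All claims but the last follow from the spectral theorem for compact operators. Unit vectors with
$\|w\|_\infty\to0$ tend weakly to $0$, so $Kw\to0$ along them. It follows that
$\ip{Kw}{w}\le\frac1{2t}\|w\|^2+C\|w\|_\infty^2$ on $L$. Now take $w=Th$ and use
$\ip{Th}{h}=\ip{T^\dagger w}{w}$.
\end{proof}

\section{Estimates along the iteration}\label{sec:est}

\subsection{A gradient inequality}

Let $L\subset\ell_2$ be a closed subspace on which $A$ is compact, and let $P$ be the orthogonal projection onto
$L$. Suppose $x^*\ne0$ and $P\nabla\D(x^*)=0$, and put $H_L=PH|_L$. We call such a pair $(x^*,L)$
\emph{singular} if $Px^*=H_Lv$ for some $v\in L$ and, in addition, either $\ker H_L\ne\{0\}$ or the number
\[ \kappa=r^2/t+\ip{x^*}{v} \]
is zero. The exponent in the next lemma is the one found for spheres in \cite{GLCY16,CPQ26}. What we need in
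addition is that it persists in the presence of normal vectors spread over many coordinates.

\begin{lemma}\label{lem:kl}
In this setting, let $h_j,n_j\in L$ satisfy $h_j\to0$, $\ip{n_j}{h_j}\ge0$ and
$\|n_j\|_\infty\le\varepsilon_j\|n_j\|$ with $\varepsilon_j\to0$. Put $g_j=P\nabla\D(x^*+h_j)+n_j$.
If $f(h_j)>0$ and $\|g_j\|^2=o(f(h_j))$, then $(x^*,L)$ is singular and $f(h_j)^{3/4}=O(\|g_j\|)$.
\end{lemma}
\begin{proof}
We drop the index $j$ and take it large. By \eqref{fred} and the hypothesis on $n$, each of the operators
$T=H_L$ and $T=PG|_L$ satisfies
\begin{equation}\label{spread}
Th=w-n\quad\Longrightarrow\quad\ip{Th}{h}\le C\|w\|^2-c\|n\|^2 .
\end{equation}
By \eqref{grad}, $H_Lh=g-\sigma Px-n$. So \eqref{id1} and \eqref{spread} give
$f+c\|n\|^2\le C(\|g\|^2+\sigma^2)$. Since $\|g\|^2=o(f)$, we have $\sigma\ne0$, $\|g\|=o(|\sigma|)$ and
$\|n\|=O(|\sigma|)$. Therefore $n/\sigma\rightharpoonup0$ and $H_Lh/\sigma\rightharpoonup-Px^*$. The range of
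$H_L$ is closed, so $Px^*=H_Lv$ for some $v\in L$. Then
$\ip{x^*}{h}=\ip{v}{H_Lh}=-\sigma\ip{x^*}{v}+o(|\sigma|)$, and
\begin{equation}\label{kappa}
\|h\|^2=\rho^2-r^2-2\ip{x^*}{h}=2\kappa\sigma+o(|\sigma|).
\end{equation}
If $H_L$ is injective, then $\|h\|=O(|\sigma|)$ and \eqref{kappa} forces $\kappa=0$. Thus $(x^*,L)$ is singular.

By Lemma \ref{lem:fred}, $w\mapsto\ip{H_L^\dagger w}{w}$ is weakly sequentially upper semi-continuous. Applying
this to $w=H_Lh/\sigma$ in \eqref{id1} gives $0\le\limsup2f/\sigma^2\le\kappa$. Next, by \eqref{id2},
\begin{equation}\label{euler}
2f+\sigma W\le\|g\|\,\|h\| .
\end{equation}
With $\|g\|^2=o(f)$ and $\sigma\to0$ this yields $f=o(\|h\|^2)$. Hence $W\ge c\|h\|^2$ by \eqref{id4}.

Suppose $\sigma<0$ along a subsequence. Since $\kappa\ge0$, \eqref{kappa} gives $\|h\|^2=o(|\sigma|)$ there.
As $PGh=g-n+O(\|h\|^2)$, we obtain from \eqref{id3} and \eqref{spread}
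\[ f\le C\|g\|^2+C\|h\|^4-c|\sigma|\,\|h\|^2\le C\|g\|^2, \]
a contradiction. So $\sigma>0$, and \eqref{kappa} gives $\sigma W\ge c\|h\|^4$. Now \eqref{euler} yields first
$\|h\|^3\le C\|g\|$ and then $f\le C\|g\|^{4/3}$.
\end{proof}

Let $\mathcal F$ be the countable family of affine hulls of the faces of all polytopes
$B_R\cap\mathbb{R}^J$, together with $\ell_2$ itself if $A$ is compact. For an exceptional point $x^*$, put
\begin{equation}\label{V}
V=\{v\in\ker H:\ \supp v\subset\supp x^*,\ \ip{\sign x^*}{v}=0\}.
\end{equation}

\begin{lemma}\label{lem:generic}
There is a countable set $\mathcal E\subset(0,\infty)$, depending only on $A$, $y^\delta$ and $R$, such that for
$\beta\notin\mathcal E$:

{\rm(i)} there is no singular pair $(x^*,L)$ with $x^*+L\in\mathcal F$;

{\rm(ii)} no exceptional point $x^*$ is orthogonal to its space $V$.
\end{lemma}
\begin{proof}
(i) Fix $z+L\in\mathcal F$ with $z\perp L$, and put $Q_L=PQ|_L$. For a singular pair, $p=Px^*$ solves
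$(Q_L-tI)p=P(b-Qz)$, and $\beta=t\|z+p\|$. If $t$ is one of the countably many eigenvalues of $Q_L$, then
$p\perp\ker(Q_L-tI)$, so $t$ determines $p$ and $\beta$. Off the spectrum of $Q_L$, the solution $p=p(t)$ is real
analytic with $p'(t)=v$. The function $\psi(t)=t^2\|z+p(t)\|^2$ then satisfies $\psi'(t)=2t^2\kappa=0$. So
$\beta^2$ is one of the countably many critical values of $\psi$.

(ii) Fix the support $J$ and the sign vector $s$ of $x^*$, and let $Q_J$ be the compression of $Q$ to
$\mathbb{R}^J$. Since $(Q-tI)x^*=b$, either $t$ is an eigenvalue of $Q_J$, or
$\ip{s}{(Q_J-tI)^{-1}b_J}=R$. The left side is rational in $t$ and vanishes at infinity, so only finitely many $t$
occur. For each of them,
\[ x^*+V=\{x\in\mathbb{R}^J:\ (Q-tI)x=b,\ \ip sx=R\}. \]
If $x^*\perp V$, then $x^*$ is the point of least norm in this set. Thus $(J,s,t)$ determines $\beta=t\|x^*\|$.
\end{proof}

The passage from a gradient inequality to rates in the next proof follows \cite{AB09}.

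\begin{lemma}\label{lem:rate}
Let $x^*$ be a cluster point of $\{x^k\}$. Assume one of the following:

{\rm(a)} all but finitely many $x^k$ are supported in one finite set $J$;

{\rm(b)} $A$ is compact, and $x^*$ is critical but not exceptional.

\noindent Then
\begin{equation}\label{rates}
\sum_kd_k<\infty,\qquad\|x^k-x^*\|=O(k^{-1/2}),\qquad \D(x^k)-\D(x^*)=O(k^{-2}).
\end{equation}
If $\beta\notin\mathcal E$, the convergence is linear.
\end{lemma}
\begin{proof}
We have $f_k=\D(x^k)-\D(x^*)$. We may assume $f_k>0$ for all $k$, since otherwise the sequence is eventually
constant. Let $\theta=1/2$ if $\beta\notin\mathcal E$, and $\theta=3/4$ otherwise. We claim that for some
$\varepsilon>0$,
\begin{equation}\label{klk}
f_k^\theta\le Cd_k\quad\text{for all large $k$ with }\|x^k-x^*\|\le\varepsilon .
\end{equation}
If not, then $x^k\to x^*$ and $\|g^k\|=o(f_k^\theta)$ along a subsequence.

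In case (a) we may assume that this subsequence lies in one face of $B_R\cap\mathbb{R}^J$, with direction space
$L$. Then $x^k-x^*\in L$ and $P\nabla\D(x^k)=Pg^k\to0$. So Lemma \ref{lem:kl} applies with $n_j=0$.

In case (b) take $L=\ell_2$ and the normal vectors $n^k$, which satisfy $\ip{n^k}{x^k-x^*}\ge0$ by
\eqref{normal}. Suppose $\alpha_k\ge c\|n^k\|>0$ along a further subsequence. By \eqref{sign}, these $x^k$ have
supports of bounded size and $\ell_1$-norm $R$. Then $x^*$ is sparse and they converge to it in $\ell_1$, so
$x^*$ is exceptional, contrary to (b). Hence Lemma \ref{lem:kl} applies again. In both cases Lemmas
\ref{lem:kl} and \ref{lem:generic}(i) give a contradiction, which proves \eqref{klk}.

Whenever $f_k^\theta\le Cd_k$, concavity and \eqref{descent} give
$f_k^{1-\theta}-f_{k+1}^{1-\theta}\ge c\,d_{k+1}^2/d_k$, and so
\[ 2d_{k+1}\le d_k+C(f_k^{1-\theta}-f_{k+1}^{1-\theta}). \]
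Start at a large $k$ with $\|x^k-x^*\|+d_k+Cf_k^{1-\theta}<\varepsilon$. Summation and induction show that the
iterates stay within $\varepsilon$ of $x^*$ and that $\sum_{l>k}d_l\le d_k+Cf_k^{1-\theta}$. Hence
$x^k\to x^*$ and $\|x^k-x^*\|\le Cf_{k-1}^{1-\theta}$ for large $k$. Finally,
$f_{k-1}\ge f_k+cf_k^{2\theta}$. For $\theta=1/2$ this is geometric decay. For $\theta=3/4$ it gives
$f_k^{-1/2}-f_{k-1}^{-1/2}\ge c$, so $f_k=O(k^{-2})$.
\end{proof}

\subsection{A uniform length estimate}

We need a length bound that depends on the number of active coordinates but not on their positions. The proof
is a discrete version of the talweg argument of D'Acunto and Kurdyka \cite{DK06}; see also \cite{DD14,J23}.
It uses two standard facts (\cite[Chapters 3, 6 and 7]{vdD98}). First, a semialgebraic family of nonempty sets
has a semialgebraic selection. Second, given finitely many semialgebraic families of functions of one real
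variable, with common parameters and domains, there is an $N$ with the following property. For each parameter,
the domain splits into at most $N$ points and $N$ open intervals, and on each interval all the functions are
$C^1$ and monotone.

\begin{lemma}\label{lem:length}
For each $m$ there is a constant $K_m$ with the following property. If $1\le p<l$, and $x^p,\dots,x^l$ are
supported in one set $J$ with $|J|\le m$ and lie within distance $\varepsilon$ of $x^p$, then
$\sum_{k=p+1}^ld_k\le K_m\varepsilon$.
\end{lemma}
\begin{proof}
We may assume $|J|=m$. Choose $\eta>0$ smaller than all nonzero $d_k$ with $p<k\le l$. Let $U$ be the set of
nonzero $x\in B_R\cap\mathbb{R}^J$ with $\|x-x^p\|\le\varepsilon$. For $x\in U$, let $\chi(x)$ be the norm of the
projection of $\nabla\D(x)$ onto the direction space of the face containing $x$. For $u\in\D(U)$ put
\[ \varphi(u)=\inf\{\chi(x):x\in U,\ \D(x)=u\}, \]
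and select $\zeta(u)\in U$ with $\D(\zeta(u))=u$ and $\chi(\zeta(u))\le\varphi(u)+\eta$. We regard the
coefficients of $\D$ on $\mathbb{R}^J\cong\mathbb{R}^m$, and $x^p,\varepsilon,\eta$, as parameters. By the two
facts above, $\zeta$ can be chosen so that $\D(U)$ splits into at most $N=N(m)$ points and $N$ open intervals, on
each of which $\varphi$ and the coordinates of $\zeta$ are $C^1$ and monotone, and $\zeta$ stays in one face.
On these intervals $1=\ip{\nabla\D(\zeta)}{\zeta'}\le(\varphi+\eta)\|\zeta'\|$. Therefore
\begin{equation}\label{talweg}
\int_{\D(U)}\frac{du}{\varphi(u)+\eta}\le2mN\varepsilon .
\end{equation}

The intervals $I_k=[\D(x^k),\D(x^{k-1})]$ with $d_k>0$ are nondegenerate and have disjoint interiors. At most
$6N$ of them contain a point or an interval endpoint of the splitting. These steps and the step $k=p+1$
contribute at most $2(6N+1)\varepsilon$. On every other $I_k$ the function $\varphi$ is defined and monotone.
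Since $\chi(x^k)\le\|g^k\|\le\lambda d_k$, we have $\varphi+\eta\le(\lambda+1)(d_k+d_{k-1})$ there. By
\eqref{descent},
\[ d_k^2\le C(d_k+d_{k-1})\int_{I_k}\frac{du}{\varphi+\eta},\qquad\text{so}\qquad
d_k\le\frac{d_k+d_{k-1}}4+C\int_{I_k}\frac{du}{\varphi+\eta}. \]
Summing over $k$ and using \eqref{talweg} completes the proof.
\end{proof}

\section{Convergence of the projected gradient method}\label{sec:conv}

\subsection{Convergence for compact operators}

We separate cases according to the behavior of $\alpha_k$. Part (i) below adapts the finite support
argument of the convex case (\cite{BL08,DFL08}).

\begin{lemma}\label{lem:alpha}
{\rm(i)} If $\liminf\alpha_k>0$ and $\{Qx^k\}$ is relatively compact, then all but finitely many $x^k$ are
supported in one finite set.

{\rm(ii)} If $A$ is compact, every subsequence along which $\alpha_k\to0$ has a further subsequence along which
$x^k$ converges to a critical point.
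\end{lemma}
\begin{proof}
(i) We have $\sup_k|(Qx^k-b)_i|\to0$ as $i\to\infty$. By \eqref{entry} there are $N$ and $k_0$ such that no
coordinate $i>N$ enters the support after step $k_0$. By \eqref{sign}, $x^{k_0}$ is sparse if $k_0$ is large.

(ii) Pass to a subsequence along which $Qx^k$ and $\|x^k\|$ converge. The identity
$\beta x^k/\|x^k\|=Qx^k-b+n^k-g^k$ shows that $x^k$ converges in $\ell_\infty$. Since
$\|w\|^2\le\|w\|_1\|w\|_\infty$, it converges in $\ell_2$. The limit has norm at least $\rho_0$, and it is critical
because $\|\nabla\D(x^k)\|_\infty\le\alpha_k+\|g^k\|$.
\end{proof}

For a cluster point $x^*$ we write $h^k=x^k-x^*$, and $\sigma_k,W_k$ for the values of $\sigma,W$ at $x^k$.

\begin{lemma}\label{lem:exc}
Let $A$ be compact and let $x^*$ be an exceptional cluster point. If $\|h^k\|$ is small enough, then
\begin{gather}
g^k=Hh^k+\sigma_kx^k+n^k,\qquad\ip{n^k}{h^k}=0,\qquad\ip{g^k}{h^k}=2f_k+\sigma_kW_k,\label{e1}\\
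\|Hh^k\|+\|n^k\|\le C(\alpha_k+d_k+|\sigma_k|),\label{e2}\\
(\lambda-t+\sigma_k)\ip{x^k}{v}=(\lambda-t)\ip{x^{k-1}}{v}-\ip{n^k}{v}\qquad\forall\,v\in\ker H.\label{e3}
\end{gather}
Moreover, $n^k\perp V$.
\end{lemma}
\begin{proof}
The signs of $x^k$ and $x^*$ agree on the finite set $\supp x^*$. So \eqref{sign} gives $n^k\perp V$ and
$\ip{n^k}{x^*}=R\alpha_k=\ip{n^k}{x^k}$. Now \eqref{e1} follows from \eqref{grad} and \eqref{id2}. By \eqref{id1}
and \eqref{fred},
\[ 0\le2f_k\le-c\|Hh^k\|^2+C\|Hh^k\|_\infty^2+C\sigma_k^2 . \]
Since $\|Hh^k\|_\infty\le C(\alpha_k+d_k+|\sigma_k|)$ by \eqref{e1}, we get \eqref{e2}. For \eqref{e3}, test
the first identity of \eqref{e1} with $v$ and use $Mv=(\lambda-t)v$.
\end{proof}

The following lemma is the central step.

\begin{lemma}\label{lem:osc}
Let $A$ be compact. If $\liminf\alpha_k=0$ and every critical cluster point is exceptional, then $\alpha_k\to0$.
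\end{lemma}
\begin{proof}
Suppose $\limsup\alpha_k>a>0$. Since $\alpha_{k+1}-\alpha_k\to0$, for each large $j$ we can choose indices
$l_j>k_j\ge j$ such that $\alpha_{k_j}\le2/j$, $\alpha_{l_j}\ge a$, and
\begin{equation}\label{window}
\alpha_k\ge1/j,\qquad d_k+f_k\le j^{-4}\qquad(k_j\le k\le l_j).
\end{equation}
By Lemma \ref{lem:alpha}(ii), after restricting $j$ to a subsequence, $x^{k_j}$ tends to an exceptional point
$x^*$. We have $\alpha_k\le C\|h^k\|+\lambda d_k$. Hence $\|h^k\|\ge c/j$ on $[k_j,l_j]$, and
$\|h^{l_j}\|\ge ca$. Fix a small $\varepsilon_0>0$, and decrease $l_j$ to the first index after $k_j$ with
$\|h^k\|_M\ge\varepsilon_0$. For large $j$, both \eqref{id4} and Lemma \ref{lem:exc} then apply on $[k_j,l_j]$.
From \eqref{id4} and \eqref{window} we get $W_k\ge c\|h^k\|^2$. The last identity of \eqref{e1} then gives
$|\sigma_k|\le Cj^{-2}$. Thus, by \eqref{e2},
\begin{equation}\label{small}
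W_k\ge c\|h^k\|^2,\qquad\|Hh^k\|+\|n^k\|\le C\alpha_k\qquad(k_j\le k\le l_j).
\end{equation}

\emph{Step 1: the iterates in $[k_j,l_j]$ are supported in one set of at most $m$ indices, with $m$
independent of $j$.} By \eqref{sign} and \eqref{small}, $|\supp x^k|\le m_0$ for a constant $m_0$. Let $E$ be
the space of sparse elements of $\ker H$, and $E'$ its orthogonal complement in $\ker H$. Both are finite
dimensional, so one finite set $J_0$ contains the supports of $x^*$ and of all elements of $E$. Write
\[ h^k=u+u'+w,\qquad u\in E,\quad u'\in E',\quad w\perp\ker H . \]
Then $\|w\|\le C\alpha_k$ by \eqref{fred} and \eqref{small}. The vector $u'+w$ lies in the closed cone $\Sigma$ of
vectors with at most $m_0+|J_0|$ nonzero entries. The unit sphere of $E'$ is compact and disjoint from $\Sigma$,
so $\|u'\|\le C\dist(u',\Sigma)\le C\|w\|$. Since $Qx^*-b=tx^*$ and $Qu=tu$, we obtain
\[ |(Qx^k-b)_i|=|\ip{Qe_i}{u'+w}|\le C\|Qe_i\|\,\alpha_k\qquad(i\notin J_0). \]
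Now $\|Qe_i\|\to0$ and $d_k\le j^{-3}\alpha_k$. By \eqref{entry} there is an $N$, independent of $j$, such that
for large $j$ no coordinate $i>N$ enters the support during $[k_j,l_j]$. We may take $m=m_0+N$.

\emph{Step 2: one iterate at each scale.} Let $0<\varepsilon\le\varepsilon_0/2$, and let $j$ be large depending
on $\varepsilon$. All constants below are independent of $\varepsilon$ and $j$. Let $l=l(\varepsilon)$ be the
first index after $k_j$ with $\|h^l\|_M\ge2\varepsilon$. Let $p=p(\varepsilon)\ge k_j$ be the last index before $l$
with $\|h^p\|_M\le\varepsilon$. Then $\varepsilon<\|h^k\|_M\le3\varepsilon$ for $p<k\le l$. By Step 1 and Lemma
\ref{lem:length}, $\sum_{k=p+1}^ld_k\le K\varepsilon$ for a constant $K$. Call $k\in(p,l]$ \emph{outward} if
\[ \|h^k\|_M-\|h^{k-1}\|_M>d_k/(2K). \]
The other steps increase $\|h^k\|_M$ by at most $\varepsilon/2$ in total. So the outward steps have total
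length at least $c\varepsilon$. The sum of their squared lengths is at most $Cf_p$ by \eqref{descent}. Hence some
outward index $k=k(\varepsilon)$ satisfies $d_k\le Cf_p/\varepsilon$. For this index, \eqref{e1} gives
\[ 2f_k+\sigma_kW_k=\ip{M(h^{k-1}-h^k)}{h^k}\le-\|h^k\|_M\big(\|h^k\|_M-\|h^{k-1}\|_M\big)
<-\frac{\varepsilon d_k}{2K}. \]
Therefore $\nu=-\sigma_k$ is positive, and
\begin{equation}\label{low}
f_k\le C\nu\varepsilon^2,\qquad\|g^k\|\le C\nu\varepsilon .
\end{equation}
In the other direction, $\nu W_k=2f_k-\ip{g^k}{h^k}\le Cf_p$. So by \eqref{small},
\begin{equation}\label{up}
\nu+\|g^k\|\le Cf_p/\varepsilon^2 .
\end{equation}

\emph{Step 3: comparison of two scales.} Choose $0<\varepsilon_1\le\min\{\varepsilon_0/2,1/3\}$ and put
$\varepsilon_{i+1}=\varepsilon_i^2$ for $1\le i\le3^m$. Take $j$ so large that Step 2 applies to all these scales.
By Step 1, two of the $3^m+1$ selected iterates have the same sign vector. Denote them by $x$ and $\tilde x$, with
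scales $\varepsilon\le\tilde\varepsilon^2$, and denote the associated quantities by $h,g,n,\nu$ and
$\tilde h,\tilde g,\tilde n,\tilde\nu$. Since $3\varepsilon\le\tilde\varepsilon$, we have
$k(\varepsilon)\le l(\varepsilon)\le p(\tilde\varepsilon)$. As $f_k$ is non-increasing, \eqref{low} and
\eqref{up} yield
\begin{equation}\label{two}
\|g\|\le C\nu\tilde\varepsilon^2,\qquad
\tilde\nu+\|\tilde g\|\le C\nu\varepsilon^2/\tilde\varepsilon^2\le C\nu\tilde\varepsilon^2 .
\end{equation}
The points $x$ and $\tilde x$ have the same signs and the same $\ell_1$-norm $R$. So \eqref{sign} and
\eqref{e1} give $\ip{n}{\tilde h}=\ip{\tilde n}{h}=0$. The symmetry of $H$ and \eqref{e1} now show that
\[ \ip{g}{\tilde h}+\nu\ip{x}{\tilde h}=\ip{Hh}{\tilde h}=\ip{\tilde g}{h}+\tilde\nu\ip{\tilde x}{h}. \]
Dividing by $\nu$ and using \eqref{two}, we find $|\ip{x}{\tilde h}|\le C\tilde\varepsilon^3$. On the other
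hand, $\tilde\nu>0$ means $\|\tilde x\|<\|x^*\|$, that is, $\ip{x^*}{\tilde h}<-\frac12\|\tilde h\|^2$. Hence
\[ -\ip{x}{\tilde h}\ge\tfrac12\|\tilde h\|^2-\|h\|\,\|\tilde h\|\ge c\tilde\varepsilon^2-C\tilde\varepsilon^3 . \]
It follows that $c\le C\tilde\varepsilon\le C\varepsilon_1$, which is false for small $\varepsilon_1$.
\end{proof}

\begin{theorem}\label{thm:main}{\rm(Convergence)}
Let $A:\ell_2\to Y$ be compact, and let $y^\delta\in Y$, $\beta>0$, $R>0$ and $\lambda>\|A\|^2$. Then every PG
sequence converges in the norm of $\ell_2$ to a stationary point $x^*$ of \eqref{prob}, and
$\|x^*\|\ge\min\{R,\beta/\lambda\}$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:step}, \eqref{descent} and \eqref{normal}, a limit has the stated properties. So it suffices
to prove convergence. If $\liminf\alpha_k>0$, it follows from Lemmas \ref{lem:alpha}(i) and \ref{lem:rate}(a).
If some critical cluster point is not exceptional, it follows from Lemma \ref{lem:rate}(b). In the remaining
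case $\alpha_k\to0$ by Lemma \ref{lem:osc}. By Lemma \ref{lem:alpha}(ii), the sequence is then relatively compact
and all its cluster points are exceptional.

Let $x^*\ne z$ be cluster points, and apply Lemma \ref{lem:id} with $x=z$. Here $f=0$, and $\sigma W=0$ by
\eqref{id2}. If $W=0$, then $z$ is a multiple of $x^*$ and $A(z-x^*)=0$ by \eqref{id1}, contrary to
\eqref{Axstar}. So $\sigma=0$, and \eqref{grad} gives
\begin{equation}\label{sphere}
\|z\|=\|x^*\|,\qquad z-x^*\in\ker H .
\end{equation}
Since $\ker H$ is finite dimensional, its sparse elements are supported in one finite set. The same therefore
holds for the cluster points, and we can choose a cluster point $x^*$ with support of maximal size.

Suppose $x^k\not\to x^*$. For every small $\varepsilon>0$, consider first exits from the $\varepsilon$-ball
about $x^*$. They give indices $k_j<l_j$ tending to infinity and a cluster point $z$ such that
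\[ x^{k_j}\to x^*,\qquad x^{l_j}\to z,\qquad\|z-x^*\|=\varepsilon,\qquad
\|h^k\|\le2\varepsilon\quad(k_j\le k\le l_j). \]
By maximality, $z$ and $x^*$ have the same sign vector. Both have $\ell_1$-norm $R$, so $0\ne z-x^*\in V$. In
particular $t$ is an eigenvalue of $Q$, and $t<\lambda$. For small $\varepsilon$ we thus have
$\lambda-t+\sigma_k>0$ on $[k_j,l_j]$. Let $P_V$ be the orthogonal projection onto $V$. By \eqref{e3} and
$n^k\perp V$, the vector $P_Vx^{l_j}$ is a positive multiple of $P_Vx^{k_j}$. In the limit,
$\ip{P_Vz}{P_Vx^*}=\|P_Vz\|\,\|P_Vx^*\|$. But $\|P_Vz\|=\|P_Vx^*\|$, by \eqref{sphere} and $z-x^*\in V$.
Hence $z-x^*=P_Vz-P_Vx^*=0$, a contradiction.
\end{proof}

\subsection{Convergence rates}

Exceptional limits are not covered by Lemma \ref{lem:rate}(b). We treat them with a discrete form of the
classical monotonicity of the Rayleigh quotient along a linear gradient flow.

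\begin{lemma}\label{lem:excrate}
Let $A$ be compact and $\beta\notin\mathcal E$. If $\{x^k\}$ converges to an exceptional point $x^*$, the
convergence is linear.
\end{lemma}
\begin{proof}
We take $k$ large, and assume $h^k\ne0$, since otherwise the sequence is eventually constant. By Lemma
\ref{lem:generic}(ii) there is $v\in V$ with $\ip{x^*}{v}=1$. Testing \eqref{e1} with $v$ gives
$|\sigma_k|\le Cd_k$. Also $t<\lambda$, so $S=M+G\ge(\lambda-t)I$ defines an equivalent norm $\|\cdot\|_S$.
By Taylor's formula, \eqref{normal} and \eqref{e1},
\begin{equation}\label{lin}
Sh^k+n^k=Mh^{k-1}+O(\|h^k\|^2),\qquad\ip{n^k}{h^l}\le\ip{n^k}{h^k}=0\quad\text{for all }l .
\end{equation}
Testing with $h^k$ and with $h^{k-1}$, we obtain
\[ \|h^k\|_S^2\le(1+C\|h^k\|)\|h^k\|_M\|h^{k-1}\|_M,\qquad
\|h^{k-1}\|_M^2\le(1+C\|h^k\|)\|h^k\|_S\|h^{k-1}\|_S . \]
So the quotient $q_k=\|h^k\|_S/\|h^k\|_M$ satisfies
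\begin{equation}\label{quot}
q_k^2\|h^k\|_M\le(1+C\|h^k\|)\|h^{k-1}\|_M,\qquad q_k\le(1+C\|h^k\|)q_{k-1}.
\end{equation}
If $\liminf q_k>1$, the first inequality proves the lemma.

Assume $\liminf q_k\le1$, and let $\eta>0$. Consider indices $p<l$, with $p$ large, such that $q_p<1+\eta$ and
$q_k\ge1+\eta$ for $p<k\le l$. By \eqref{quot}, $\|h^k\|_M$ decreases at least by the factor $(1+\eta)^{-1}$ in
each of these steps. Hence $\sum_{k=p+1}^l\|h^k\|\le C\|h^p\|/\eta$ and
$q_l\le(1+\eta)\exp(C\|h^p\|/\eta)$. It follows that $\limsup q_k\le1$. Since
$0\le2f_k=(q_k^2-1)\|h^k\|_M^2+O(\|h^k\|^3)$, \eqref{descent} gives $d_{k+1}=o(\|h^k\|)$. Therefore
\begin{equation}\label{slow}
d_k+|\sigma_k|=o(\|h^k\|).
\end{equation}

We claim that $\alpha_k\ge c\|h^k\|$. Otherwise, by \eqref{e2}, \eqref{slow} and \eqref{fred}, a subsequence of
$h^k/\|h^k\|$ converges to a unit vector $z\in\ker H$. By \eqref{slow}, $\|x^k\|-r=o(\|h^k\|)$, so
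$\ip{x^*}{z}=0$. By \eqref{lin}, $\ip{n^k}{z}\le0$ for all large $k$. Applying \eqref{e3} to $z$ and to $v$ shows
that $\ip{x^k}{z}/\ip{x^k}{v}$ is eventually non-decreasing. Its limit is $0$, so $\ip{h^k}{z}\le0$ for all large
$k$. This contradicts the definition of $z$ and proves the claim.

For $i\notin\supp x^*$ we have $|(Qx^k-b)_i|\le\|Qe_i\|\,\|h^k\|$. By the claim, \eqref{slow} and
\eqref{entry}, only finitely many coordinates can enter the support after some step. The iterates are sparse
since $\alpha_k>0$. Thus Lemma \ref{lem:rate}(a) applies.
\end{proof}

\begin{theorem}\label{thm:rate}{\rm(Convergence rates)}
Under the assumptions of Theorem \ref{thm:main}, let $x^*$ be the limit of a PG sequence.

{\rm(i)} If $\beta$ is outside the countable set $\mathcal E=\mathcal E(A,y^\delta,R)$, the convergence is linear.

{\rm(ii)} For every $\beta>0$, the estimates \eqref{rates} hold if $x^*$ is not exceptional.

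{\rm(iii)} If $x^*$ is not critical, all but finitely many iterates are supported in one finite set. The rates
then hold in $\ell_1$ as well.
\end{theorem}
\begin{proof}
We have $\alpha_k\to\|\nabla\D(x^*)\|_\infty$. If $x^*$ is not critical, apply Lemmas \ref{lem:alpha}(i) and
\ref{lem:rate}(a). If it is critical but not exceptional, apply Lemma \ref{lem:rate}(b). If it is exceptional,
(i) is Lemma \ref{lem:excrate}.
\end{proof}

\begin{remark}
When $x^*$ is exceptional and also $\beta\in\mathcal E$, we have proved convergence but no rate. This case
cannot occur if the residual is small. Indeed, a critical point satisfies $\|A^*(Ax^*-y^\delta)\|=\beta$, so
{\rm(ii)} and {\rm(iii)} apply whenever $\|A\|\,\|Ax^*-y^\delta\|_Y<\beta$.
\end{remark}

\subsection{Convergence for bounded operators}

\begin{theorem}\label{thm:bounded}
Let $A$ be bounded, and let $\{x^k\}$ be a PG sequence with $\liminf\alpha_k>\beta/\sqrt2$. Then all but finitely
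many iterates are supported in one finite set. They converge to a stationary point with the rates
\eqref{rates}, and linearly if $\beta\notin\mathcal E$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:alpha}(i) and \ref{lem:rate}(a), it suffices to show that $\{x^k\}$ is relatively compact.
Choose $\omega>1/\sqrt2$ with $\alpha_k\ge\omega\beta$ for large $k$. By \eqref{sign}, the supports of these
iterates have bounded size.

Consider any subsequence that converges weakly but not in norm. Its limit $\bar x$ is sparse. Let $v^k$ be $x^k$
with the coordinates in $\supp\bar x$ set to zero. Then $x^k-v^k\to\bar x$, $v^k\rightharpoonup0$, and we may
assume $\|v^k\|\ge c$. Testing $g^k=\nabla\D(x^k)+n^k$ with $v^k$ gives
\[ \alpha_k\|v^k\|_1+\|Av^k\|_Y^2=\frac{\beta\|v^k\|^2}{\|x^k\|}+o(1)
\le\frac{\beta\|v^k\|_\infty\|v^k\|_1}{\|x^k\|}+o(1). \]
So along a further subsequence there are coordinates $i(k)\to\infty$ with
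\begin{equation}\label{peak}
|x^k_{i(k)}|/\|x^k\|\ge\omega-o(1).
\end{equation}

If $\{x^k\}$ is not relatively compact, we obtain in this way coordinates $i_j\to\infty$ for which
$|x^l_{i_j}|/\|x^l\|\ge1/\sqrt2$ for some $l\ge1$. Let $l_j$ be the first such $l$. Then $l_j\to\infty$, and
$|x^{l_j}_{i_j}|/\|x^{l_j}\|\to1/\sqrt2$ because $d_k\to0$. No subsequence of $\{x^{l_j}\}$ converges in norm, so
\eqref{peak} holds along one of them. The coordinate $i(l_j)$ differs from $i_j$ for large $j$. Adding the
squares of the two ratios gives $\frac12+\omega^2\le1$, a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

Both examples use the formula
\begin{equation}\label{free}
x^{k+1}=\frac1\lambda\Big(1+\frac{\beta}{\|u^k\|}\Big)u^k,\qquad u^k=Mx^k+b\ne0 .
\end{equation}
This vector minimizes $\Phi_\lambda(\cdot,x^k)$ over the whole space. So \eqref{free} defines a PG sequence as
long as it stays in $B_R$.

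\subsection{Example 1: No convergent subsequence}

Let $Y=\ell_2$, $y^\delta=0$, $\lambda=2$, $\beta=1/4$, $R=7$, and
\[ Ae_i=\Big(2-\tfrac74\exp(-2^{-i})\Big)^{1/2}e_i,\qquad x_i^0=2^{-i}\qquad(i\ge1). \]
Then $\|A\|<1$ and $\|M\|=7/4$. By \eqref{free} and induction, $1/8\le\|x^k\|\le1$, and $x^k$ is a positive
multiple of the vector $w^k$ with entries $w_i^k=2^{-i}\exp(-k2^{-i})$. For $k\ge1$,
\[ \|w^k\|_1\le2\int_0^\infty e^{-ks}\,ds=\frac2k,\qquad
\|w^k\|\ge\|w^k\|_\infty\ge\frac{e^{-1/2}}{2k}\ge\frac{2}{7k}, \]
where the second bound uses the index $i$ with $k2^{-i}\in[\frac12,1)$. Hence $\|x^k\|_1\le7$, and $\{x^k\}$ is a
PG sequence. It satisfies all of the assumptions $\|A\|<1$, $\lambda\ge2$ and $\lambda\ge\beta/\|x^k\|$ of
\cite{DH20}. However, $0<x_i^k\le4kw_i^k\to0$ for each $i$. Thus $x^k\rightharpoonup0$ while $\|x^k\|\ge1/8$.
No subsequence converges in norm, and none converges weakly to a nonzero point. So
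\cite[Theorem 4.10]{DH20} does not extend to all bounded operators on $\ell_2$.

\subsection{Example 2: Sharpness of the rates}

In $\mathbb{R}^2$, let $A=\mathrm{diag}(\sqrt2,1)$, $y^\delta=(1/\sqrt2,0)$, $\beta=1$, $\lambda=3$, $R=2$ and
$x^0=(1,\frac14)$. Extending $A$ by zero gives the same example in $\ell_2$. Here
\[ \D(x)=\tfrac12(x_1-1)^2+\tfrac12(\|x\|-1)^2-\tfrac34 , \]
and the unique minimizer $x^*=(1,0)$ is not exceptional. With $a_k=1-x_1^k$ and $\tau_k=x_2^k/x_1^k$, formula
\eqref{free} becomes
\[ \tau_k=\tau_{k-1}\frac{1-a_{k-1}}{1-a_{k-1}/2},\qquad
a_k=\frac13\Big(a_{k-1}+1-(1+\tau_k^2)^{-1/2}\Big). \]
Suppose $0\le a_{k-1}\le\tau_{k-1}^2\le1/16$, as is the case for $k=1$. Then
$\tau_{k-1}(1-\tau_{k-1}^2)\le\tau_k\le\tau_{k-1}$, and
\[ \tfrac19\tau_k^2\le a_k\le\Big(\tfrac13\big(\tfrac{16}{15}\big)^2+\tfrac16\Big)\tau_k^2\le\tau_k^2 . \]
By induction these bounds hold for all $k\ge1$, and $\|x^k\|_1\le5/4$. Since
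$\tau_{k+1}\le\tau_k(1-a_k/2)$, we have $\tau_k\to0$ and $x^k\to x^*$. The lower bound on $\tau_k$ gives
$\tau_k^{-2}\le\tau_{k-1}^{-2}+3$, so $\tau_k\ge(16+3k)^{-1/2}$. Consequently
\[ \|x^k-x^*\|\ge x_2^k\ge ck^{-1/2},\qquad\D(x^k)-\D(x^*)\ge\tfrac12a_k^2\ge ck^{-2}. \]
Neither exponent in \eqref{rates} can be improved.

\end{document}
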